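# A short exchange proof of the bound on mixed routes in liner fleet deployment

Claude

*Autonomous unpublished manuscript*

Zhuge et al. (2026) model the joint choice of fleet deployment and sailing speeds for a liner company with $|I|$ ship types under sulfur and carbon regulations. Their central structural result says that some optimal solution mixes ship types on at most $|I|-1$ routes, and it limits how many of those routes carry three or more types. This study proves the whole result with a single exchange of ships around a cycle, a classical device from the transportation problem. The proof needs no speed formula, convexity, linear programming, or integrality theorem. It shows that every feasible instance has an optimal solution in which the graph joining routes to their ship types is a forest, which is stronger than the original statement. Conversely, if carbon costs can be chosen freely by type and route, as the model permits, every forest that gives each route a ship type is the graph of the unique optimal deployment of some instance.

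*Key words:* Liner shipping; fleet deployment; mixed routes; exchange argument; transportation problem

## 1. Introduction

Sulfur limits in Emission Control Areas (ECAs) and carbon charges under the European Union Emissions Trading System have led liner companies to operate conventional, scrubber-equipped, and alternative-fuel ships side by side. Ships on one weekly service must keep one timetable, although each type would prefer its own speeds. The best timetable therefore depends on the mix of ships, and the best mix depends on the timetable.

Zhuge et al. (2026) express this problem as a mixed-integer nonlinear program, called [M1]. Call a route *mixed* if more than one ship type serves it. Their Proposition 4 bounds the number of mixed routes needed at an optimum independently of the size of the network, and their exact algorithm uses the bound to limit its enumeration. That paper labels no result a theorem. We take Proposition 4 as its main one, because it describes an optimum of the full network model. Their other propositions and their algorithm are neither used nor reproved here.

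The proof below avoids the interaction between speeds and deployment by never changing the timetable. It also keeps the number of ships on each route fixed. The cost is then linear in the deployment, so an exchange of ships and its reverse have opposite effects on cost. If both are feasible at an optimum, both preserve optimality, and a tie-breaking rule excludes this.

This study makes two contributions. First, it gives a short, self-contained proof of one inequality that contains every clause of the original result (Proposition 1 and Corollary 1). Second, it shows that the forest condition behind the inequality cannot be tightened over the class of all instances of [M1] (Proposition 2).

Section 2 discusses earlier work, and Section 3 states the model. Section 4 presents the results, Section 5 illustrates them, and Section 6 concludes. Proofs are in the Electronic Companion at the end, where EC.1 is the entire proof of the main result.

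## 2. Literature review

Two streams of research are relevant: liner fleet deployment with speed decisions, and sparse solutions of allocation problems.

In the first stream, Wang and Meng (2012) optimize sailing speeds over a liner network. Zhen et al. (2020) combine deployment with the adoption of green technologies, and Wang et al. (2021) integrate deployment, schedules, paths, and speeds under sulfur regulations. Zhuge et al. (2026) treat three or more ship types under both sulfur and carbon regulations. The model and the statement reproved here are theirs.

The second stream supplies the method. Alternately adding and subtracting flow around a cycle is the basic move of the transportation simplex method (Dantzig 1951, Charnes and Cooper 1954). Lexicographic tie-breaking is also classical (Dantzig et al. 1955). Klee and Witzgall (1968) characterize the vertices of a transportation polytope as the points whose support graph is a forest. Total unimodularity makes these vertices integral when the margins are integral; see De Loera and Kim (2014, Lemma 2.9 and Corollary 2.11) for both facts. In fair division, Sandomirskiy and Segal-Halevi (2022, Lemma 2.5), extending Bogomolnaia et al. (2016), use an acyclic graph to show that $n-1$ sharings suffice among $n$ agents. Their count of sharings has the same form as inequality (7) below, although their objects are divisible.

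Once the timetable and the ship totals are fixed, this literature offers two ways to finish the proof. One relaxes integrality, takes an optimal vertex, and invokes the two facts about vertices. The other repeatedly finds a cycle, chooses a direction that does not raise the cost, and pushes flow until an edge disappears. Table 1 compares them with the present argument.

**Table 1** Ingredients needed after the timetable and ship totals are fixed

| Argument | Linear relaxation | Integrality theorem | Direction, step length, and iteration | Cycle exchange | Edge count |
|---|:-:|:-:|:-:|:-:|:-:|
| Transportation polytope | ✓ | ✓ | | ✓ (within the vertex theorem) | ✓ |
| Repeated cycle canceling | | | ✓ | ✓ | ✓ |
| This study | | | | ✓ (once, by one ship) | ✓ |

Repeated cycle canceling is the closest argument, and the saving over it is modest. The main simplification is the observation that the nonlinear part of [M1] can be left untouched. The proof by Zhuge et al. (2026) appears in Section EC.4 of their electronic companion, which was not available to us. We therefore cannot compare the two proofs line by line or exclude an overlap in ideas.

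## 3. Model formulation

A company operates weekly services on a set of round-trip routes. All ships on a route take the same time on each leg, but each type may divide that time differently between the parts inside and outside ECAs. The notation follows Zhuge et al. (2026).

**Sets** (finite and nonempty)

- $I$: ship types
- $R$: routes
- $L_r$: legs of route $r$

**Parameters**

- $a>0$, $b>1$: constants such that a ship at speed $v$ burns $av^b$ per unit distance
- $c_i^{\rm fix}$: weekly fixed cost of a type-$i$ ship
- $c_i^E$, $c_i^N$: its fuel prices inside and outside ECAs
- $c_{irl}^{\rm car}$: its carbon cost per unit of fuel on leg $l$ of route $r$
- $d_{rl}^E,d_{rl}^N\ge0$: distances inside and outside ECAs on that leg
- $Q_i$: number of type-$i$ ships available
- $T=168$, $T_r\ge0$: hours in a week, and port hours on route $r$
- $V^{\max}>0$: speed limit

**Decision variables**

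- $q_{ir}$: number of type-$i$ ships on route $r$
- $t_{rl}$: common sailing time on leg $l$ of route $r$
- $t_{irl}^E$, $t_{irl}^N$: the parts of that time spent by type $i$ inside and outside ECAs

Write $q$ for the deployment matrix and $t$ for the vector of all sailing times. Let $n_r(q)=\sum_{i\in I}q_{ir}$ be the number of ships on route $r$. The fuel and carbon cost of one round trip by a type-$i$ ship is

$$
\varphi_{ir}(t)=\sum_{l\in L_r}\left[(c_i^E+c_{irl}^{\rm car})\,a\,d_{rl}^E\left(\frac{d_{rl}^E}{t_{irl}^E}\right)^b+(c_i^N+c_{irl}^{\rm car})\,a\,d_{rl}^N\left(\frac{d_{rl}^N}{t_{irl}^N}\right)^b\right],
$$

where a term with zero distance is read as zero. The model is

$$
[\mathrm{M1}]\qquad \min\ C(q,t)=\sum_{r\in R}\sum_{i\in I}q_{ir}\left(c_i^{\rm fix}+\frac{\varphi_{ir}(t)}{n_r(q)}\right)\tag{1}
$$

subject to, for all $i\in I$, $r\in R$, and $l\in L_r$,

$$T\,n_r(q)=\sum_{l'\in L_r}t_{rl'}+T_r,\tag{2}$$

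$$t_{irl}^E+t_{irl}^N=t_{rl},\tag{3}$$

$$\sum_{r'\in R}q_{ir'}\le Q_i,\tag{4}$$

$$t_{irl}^E\ge d_{rl}^E/V^{\max},\qquad t_{irl}^N\ge d_{rl}^N/V^{\max},\tag{5}$$

$$q_{ir}\in\mathbb Z_+.\tag{6}$$

Objective (1) is the weekly cost. Constraints (2)–(5) impose weekly frequency, the common timetable, fleet availability, and the speed limit. The original model also requires nonnegative times, which follows from (3) and (5). Every route is understood to have positive length, so $n_r(q)\ge1$ in every feasible solution.

## 4. Model properties

### 4.1. Structure of an optimal deployment

The *deployment graph* $G(q)$ is the bipartite graph with one vertex for each type, one vertex for each route, and an edge $(i,r)$ whenever $q_{ir}\ge1$. The degree $k_r$ of route $r$ is the number of types serving it. A *forest* is a graph without cycles.

**Proposition 1.** *If [M1] is feasible, it has an optimal solution $(q,t)$ for which $G(q)$ is a forest. This solution satisfies*

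$$
\sum_{r\in R}(k_r-1)\le |I|-1.\tag{7}
$$

*Proof.* Given in EC.1 below. □

Thus the whole network needs at most $|I|-1$ type assignments beyond the first one on each route. A mixed route uses at least one of them, and a route with three or more types uses at least two. This gives the original result in full.

**Corollary 1** (Zhuge et al. 2026, Proposition 4). *If [M1] is feasible, it has an optimal solution with exactly $|I|-j$ mixed routes, for some $1\le j\le |I|$, such that:*

*(i) if $j=1$, every mixed route has exactly two types;*

*(ii) if $2\le j\le |I|-j$, at most $j-1$ routes have three or more types;*

*(iii) if $|I|-j<j\le |I|-1$, at most $|I|-j$ routes have three or more types.*

*Proof.* Given in EC.1 below. □

Inequality (7) is more restrictive than these clauses. For $|I|=4$, the clauses allow one route with four types together with another route with two types. Inequality (7) excludes this pattern, since $3+1>3$.

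### 4.2. Tightness

The next result shows that no further pattern of ship types can be discarded without looking at the data. Its construction chooses the carbon costs separately for each type and route. Model [M1] permits this, although a particular carbon pricing scheme may not.

**Proposition 2.** *Let $F$ be a bipartite forest with vertex classes $I$ and $R$ in which every route has degree at least one. There is a feasible instance of [M1], with $c_{irl}^{\rm car}\in\{0,1\}$, whose optimal deployment $q$ is unique and satisfies $G(q)=F$. In particular, every list of positive integers $(k_r)_{r\in R}$ satisfying (7) arises from the unique optimal deployment of some instance.*

*Proof.* Given in EC.2 below. □

Each bound in Corollary 1 is therefore attained when $|R|\ge|I|-j$. To see this, take $|I|-j$ mixed routes, give three types to $\min\{j-1,|I|-j\}$ of them, and give two types to the other mixed routes.

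## 5. Numerical illustration

### 5.1. One exchange

Let rows represent three types and columns three routes, and take

$$
q=\begin{pmatrix}3&0&2\\4&5&0\\0&1&4\end{pmatrix},\qquad
z=\begin{pmatrix}1&0&-1\\-1&1&0\\0&-1&1\end{pmatrix}.
$$

Here $G(q)$ is a cycle of length six, and $z$ alternates in sign along it. The deployments $q-z$, $q$, and $q+z$ all use $(5,9,5)$ ships of the three types and place $(7,6,6)$ ships on the three routes. A timetable feasible for one is feasible for all three. Under that timetable, the cost of $q$ is the average of the other two costs, so $q$ cannot be the only optimal deployment.

### 5.2. Number of ship type selection plans

A selection plan assigns a nonempty set of types to each route. With three types and $n\ge2$ routes there are $7^n$ plans. Counting those with zero, one, and two mixed routes shows that Corollary 1 retains

$$
3^n+4n\,3^{n-1}+9\binom n2 3^{n-2}
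$$

of them. The forest condition replaces the coefficient $9$ by $6$, because two routes with the same pair of types form a cycle. Table 2 gives the counts for two network sizes. We make no claim about running times.

**Table 2** Selection plans for three ship types

| Routes | All plans | Retained by Corollary 1 | Retained by Proposition 1 |
|--:|--:|--:|--:|
| 5 | 16,807 | 4,293 | 3,483 |
| 10 | 282,475,249 | 3,503,574 | 2,617,839 |

## 6. Conclusions

The mixed-route bound of Zhuge et al. (2026) rests on two features of their model. Feasibility depends on a nonnegative integer deployment only through its type and route totals, and cost is linear in the deployment once the route totals and sailing times are fixed. One cycle exchange then shows that some optimum is a forest, and counting edges gives every clause of the bound.

The fuel curve matters only for the existence of an optimum. The same proof therefore covers type-specific speed limits and arbitrary type-specific round-trip costs $\varphi_{ir}(t)$ that are continuous on the feasible timetables. It does not cover constraints that an exchange can violate, such as a cap on total emissions.

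## Electronic Companion

### EC.1. Proof of Proposition 1 and Corollary 1

**Choice of an optimum.** By (4) and (6), there are finitely many feasible deployments $q$. For each of them, the feasible times form a compact set by (2), (3), and (5), and $C(q,\cdot)$ is continuous on this set by (5). Hence an optimum exists. List the entries of $q$ in any fixed order, and choose an optimal solution $(q,t)$ with $q$ lexicographically largest.

**The exchange.** Suppose that $G(q)$ contains a cycle. Its length is even because the graph is bipartite. Let $z_{ir}$ be alternately $+1$ and $-1$ on the edges of the cycle, and $0$ elsewhere.

Every row and column of $z$ sums to zero, and $q_{ir}\ge1$ wherever $z_{ir}\ne0$. Thus $q+z$ and $q-z$ are nonnegative integer matrices with the same row and column sums as $q$. It follows that $(q+z,t)$ and $(q-z,t)$ satisfy (2)–(6). The expressions in parentheses in (1) are the same for all three solutions, so

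$$
C(q+z,t)+C(q-z,t)=2\,C(q,t).
$$

Neither term on the left is below the minimum $C(q,t)$, so both new solutions are optimal. Since $z\ne0$, one of $q+z$ and $q-z$ is lexicographically larger than $q$. This contradicts the choice of $q$, so $G(q)$ is a forest.

**The count.** A forest has fewer edges than vertices, because inserting its edges one at a time lowers the number of components by one at each step. Hence $\sum_r k_r\le |I|+|R|-1$, which is (7). This proves Proposition 1.

Let $m$ be the number of routes with $k_r\ge2$, and let $h\le m$ be the number with $k_r\ge3$. Since every $k_r\ge1$,

$$
m+h\le\sum_{r\in R}(k_r-1)\le|I|-1.
$$

Setting $j=|I|-m$ gives $1\le j\le|I|$ and $h\le\min\{j-1,\ |I|-j\}$. This contains clauses (i)–(iii) of Corollary 1. □

### EC.2. Proof of Proposition 2

**The instance.** Let $Q_i$ be the degree of type $i$ in $F$, and let $k_r$ be the degree of route $r$ in $F$. Fix any $a>0$, $b>1$, and $V^{\max}>0$. Set $T_r=24$ and $D_r=V^{\max}(k_rT-T_r)>0$. Give route $r$ two legs, each of length $D_r/2$ and entirely outside ECAs. Set $c_i^{\rm fix}=c_i^E=c_i^N=1$. Finally, set $c_{irl}^{\rm car}=0$ if $(i,r)$ is an edge of $F$, and $c_{irl}^{\rm car}=1$ otherwise.

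**Feasible solutions.** Constraints (2), (3), and (5) force $n_r(q)\ge k_r$ on every route. The fleet contains only $\sum_iQ_i=\sum_rk_r$ ships. Every feasible deployment therefore has row sums $Q_i$ and column sums $k_r$, and all legs are sailed at speed $V^{\max}$. Conversely, every nonnegative integer matrix with these sums is feasible at that speed. With $w_r=a(V^{\max})^bD_r/k_r>0$, its cost is

$$
\sum_{r\in R}k_r(1+w_r)+\sum_{(i,r)\notin F}w_rq_{ir}.
$$

**Uniqueness.** Let $\chi_{ir}$ equal $1$ on the edges of $F$ and $0$ elsewhere. The deployment $\chi$ is feasible and makes the second sum zero. Hence it is optimal, and every optimal $q$ vanishes outside $F$.

Suppose that an optimal $q$ differs from $\chi$. Consider the edges of $F$ on which $q-\chi$ is nonzero, together with their endpoints. All row and column sums of $q-\chi$ vanish, so every vertex of this nonempty subgraph has degree at least two. The subgraph then has at least as many edges as vertices, which is impossible in a forest. Hence $q=\chi$ and $G(q)=F$.

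**Prescribed degrees.** Let positive integers $(k_r)$ satisfy (7). Fix one type $i_0$. By (7), we can choose pairwise disjoint sets $S_r\subseteq I\setminus\{i_0\}$ with $|S_r|=k_r-1$. Join each route $r$ to $i_0$ and to the types in $S_r$. A cycle would contain two types of degree at least two, but only $i_0$ can have such a degree. The graph is therefore a forest with route degrees $k_r$, and the construction above applies. □
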